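\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{bibrem}{Bibliographic remark}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hx}{\hat{x}}
\newcommand{\eps}{\varepsilon}

\title{Sharp bounds on the number of steps\\ of generalized mean shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean shift with a triangular kernel profile repeatedly replaces a point by the center of the data lying in a window around it. Razakarivony and Barrau proved that it stops after finitely many steps, whatever distance defines the window and the center. In this paper we determine how many steps it can take. On $N$ points the worst case is exactly $2^N-1$. If the points are independent and their laws do not concentrate near the boundaries of windows, the expected length of the longest run drops to $2^{(1+o(1))\sqrt{2N\log_2N}}$, again for every distance. This is optimal, including the constant in the exponent, even for a true metric and a uniform sample. We deduce a bound $N^{2\sqrt q+O(1)}$ for every norm on $\RR^q$. We also prove bounds that are polynomial in all parameters for Epanechnikov mean shift, median shift and Wasserstein median shift.
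\end{abstract}

\section{Introduction}

Mean shift, which goes back to \cite{FH}, clusters data points $x_1,\dots,x_N$ by climbing a kernel density estimate. Following a suggestion of \cite{FT}, Razakarivony and Barrau \cite{RB} studied the version which climbs
\begin{equation}\label{eq:f}
f(x)=\sum_{i=1}^N k\big(d(x,x_i)\big),\qquad k(u)=\max(1-u,0),
\end{equation}
where the ``distance'' $d$ is a general non-negative function that includes the bandwidth. The squared Euclidean distance gives Epanechnikov mean shift, the $L_1$ distance gives the median shift of \cite{SAS}, and the Wasserstein distance gives a clustering method for histograms.

The main theorem of \cite{RB} states that the mode estimates are eventually constant, for any $d$. Its proof rests on the finiteness of the set of subsets of the data, so the only bound it yields is of order $2^N$. We show that this cannot be improved for arbitrary data. However, $f$ is meant to estimate a density from which the data were sampled, and in that situation much more is true. We obtain three results:
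\begin{enumerate}
\item We find the maximal number of steps over all distances. It is $2^N-1$ for arbitrary data and $2^{(1+o(1))\sqrt{2N\log N}}$ for independent data. Throughout, $\log=\log_2$.
\item For any norm on $\RR^q$ and independent data, we prove a polynomial bound of degree $2\sqrt q+6$.
\item For the three algorithms named above, we prove polynomial bounds whose degree does not grow with the dimension.
\end{enumerate}

Section \ref{sec:overview} recalls the algorithm and what is known about it. Section \ref{sec:main} states the main theorem, proves the upper bounds and treats the applications. Section \ref{sec:slow} builds the examples showing that the main theorem is sharp.

\section{An overview of the existing theory}\label{sec:overview}

\subsection{The algorithm}

The data belong to a Borel set $E\subset\RR^q$, and $d:E\times E\to[0,\infty)$ is a Borel function. For each non-empty set of indices $J$ we are given a minimizer
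$$
\mu(J)\in\operatorname*{argmin}_{x\in E}\sum_{i\in J}d(x,x_i),
$$
which is a measurable function of $(x_i)_{i\in J}$. The \emph{active set} of $x$ is $C(x)=\{i: d(x,x_i)<1\}$. A \emph{run} starts from any $\hx_0$ with $C(\hx_0)\neq\emptyset$ and iterates
$$
C_n=C(\hx_n),\qquad \hx_{n+1}=\mu(C_n).
$$

\begin{dfn}[Number of steps]
The length $T$ of a run is the first $n\geq1$ such that $C_n=C_{n-1}$, so that $\hx_n=\hx_T$ for all $n\geq T$. We denote by $T^*$ the largest length over all starting points, and by $\cN\leq 2^N-1$ the number of distinct non-empty active sets.
\end{dfn}

\subsection{Finite convergence}

\begin{bibrem}
The next lemma restates Theorem 1 of \cite{RB} and the computation behind it. It is not new. We give the proof because we need the inequality itself.
\end{bibrem}

\begin{lem}\label{lem:gain}
Let $G_n=\sum_{i\in C_n}[d(\hx_n,x_i)-d(\hx_{n+1},x_i)]\geq0$. Then $C_n\cap C_{n+1}\neq\emptyset$ and
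\begin{equation}\label{eq:gain}
f(\hx_{n+1})-f(\hx_n)\geq G_n+\sum_{i\in C_{n+1}\setminus C_n}[1-d(\hx_{n+1},x_i)].
\end{equation}
The sets $C_0,\dots,C_{T-1}$ are distinct. In particular $T^*\leq\cN$.
\end{lem}

\begin{proof}
We have $\sum_{i\in C_n}[1-d(\hx_{n+1},x_i)]=f(\hx_n)+G_n>0$, and the positive terms of this sum are those with $i\in C_{n+1}$. This gives the first two claims. If $C_a=C_b$ with $a<b$, then $\hx_{a+1}=\hx_{b+1}$, so \eqref{eq:gain} forces $C_{a+1}\supset\dots\supset C_{b+1}=C_{a+1}$. Hence $C_{a+1}=C_b=C_a$ and $T\leq a+1\leq b$.
\end{proof}

\subsection{Bounds on the number of steps}

For the squared Euclidean distance, finite convergence was obtained in \cite{CM,HFS}. The second paper also shows that a slightly modified algorithm stops at a local maximum. It bounds $T$ in terms of the smallest distance between the means of two windows, a quantity which it does not estimate. Convergence rates for smooth kernels are given in \cite{YT}. For the Euclidean and $L_1$ distances, counting the possible iterates gives $T^*\leq N^{O(q)}$.

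We allow independent data with different laws, which covers both i.i.d.\ samples and the smoothed analysis of \cite{ST}. The closest results we know in this model concern the $k$-means method, whose expected number of steps was shown to be polynomial in $N^{\sqrt k}$ in \cite{MR}, then polynomial in \cite{AMR}. Those analyses use the geometry of the distance, which is not available for a general $d$. The table below situates our results. The last column omits the dependence on the parameter $\phi$ of Definition \ref{def:H}.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$d$ & Known bound on $T^*$ & Our bound on $\EE T^*$\\
\hline
General & $2^N$ & \rule{0pt}{15pt}$2^{(1+o(1))\sqrt{2N\log N}}$, sharp\\
\hline
Any norm on $\RR^q$ & $2^N$ & \rule{0pt}{15pt}$(3N)^{2\sqrt q+6}$\\
\hline
Squared Euclidean & $N^{O(q)}$ & \rule{0pt}{15pt}$N^{2+2/q+o(1)}$\\
\hline
$L_1$, Wasserstein (lower median) & $N^{O(q)}$ & \rule{0pt}{15pt}$O(qN^4)$\\
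\hline
\end{tabular}
\end{center}

\section{Number of steps with triangular profile}\label{sec:main}

\subsection{Main result}

\begin{dfn}\label{def:H}
Let $\phi\geq1$. Random data satisfy $(H_\phi)$ if $x_1,\dots,x_N$ are independent and
$$
\PP\big(|d(x,x_i)-1|\leq\eps\big)\leq\phi\eps\qquad\text{for all }x\in E,\ 1\leq i\leq N,\ \eps>0 .
$$
\end{dfn}

For a norm whose unit ball has volume $v$, and densities bounded by $p$, this holds with $\phi=q\max(1,2epv)$, which does not depend on $N$. For any distance and any fixed data, it holds with $\phi=2/\sigma$ once independent uniform variables on $[0,\sigma]$, $\sigma\leq1$, are added to the functions $d(\cdot,x_i)$ and regarded as an extra coordinate of the data. This amounts to giving each sample a slightly different bandwidth. The probability space is assumed complete, so that $T^*$ and $\cN$ are measurable.

\begin{theorem}\label{thm:main}
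\begin{enumerate}[(i)]
\item We always have $T^*\leq2^N-1$. For every $N$, equality holds for some $d$ and some data.
\item For every distance and every dimension, $(H_\phi)$ implies
$$
\EE T^*\leq\phi\,2^{(1+o(1))\sqrt{2N\log N}},
$$
where the term $o(1)$ depends on $N$ only. If $d$ is continuous in its first argument, then almost surely every run stops at a local maximum of $f$.
\item For every $N$ there are a compact set $E$ with $[0,1]\subset E\subset\RR$ and a continuous metric $d$ on $E$ such that $N$ independent uniform points of $[0,1]$ satisfy $(H_2)$ and, with probability $1-o(1)$,
$$
T^*\geq2^{(1-o(1))\sqrt{2N\log N}}
$$
for every choice of the minimizers $\mu(J)$.
\end{enumerate}
\end{theorem}

The inequality in (i) is Lemma \ref{lem:gain}, and the examples for (i) and (iii) are in Section \ref{sec:slow}. We prove (ii) here.

\begin{bibrem}
A standard strategy in smoothed analysis is to show that slow progress requires so many independent coincidences that one can afford a union bound over starting states; see \cite{ER,ABPW} for local max-cut. We follow it, with coincidences taken at many different time scales. The starting time is selected as in the rising sun lemma of F.~Riesz.
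\end{bibrem}

The first step is deterministic. It finds, in any long run, a time after which many new points enter the window soon, each with a very small margin. We write $L_j=\binom{N}{j-1}$.

\begin{prop}\label{prop:witness}
Let $1\leq m\leq N/2$ and let $t\geq2NL_m$ be an integer. If a run has length $T\geq t$, there are a time $n$, distinct indices $i_1,\dots,i_m\notin C_n$ and integers $1\leq s_j\leq4NL_j$ such that, for $1\leq j\leq m$:
\begin{enumerate}[(a)]
\item the sets $C_n,\dots,C_{n+s_j-1}$ are contained in $C_n\cup\{i_1,\dots,i_{j-1}\}$;
\item $0<1-d(\hx_{n+s_j},x_{i_j})\leq4N^2L_j/t$.
\end{enumerate}
\end{prop}

\begin{proof}
Among the distinct non-empty sets $C_0,\dots,C_{t-1}$, some cardinality $c$ occurs $R\geq t/N$ times, say at times $n_0<\dots<n_{R-1}$. Since $0\leq f\leq N$, the numbers $\Psi_a=n_a/t+f(\hx_{n_a})/N$ lie in $[0,2)$. Choose $a$ maximizing $\Psi_a-4a/R$, and put $n=n_a$. Comparing with the index $0$ gives $a<R/2$. For $0\leq l\leq R/2$ we therefore have $a+l<R$ and $\Psi_{a+l}-\Psi_a\leq4l/R\leq4Nl/t$. Both terms of $\Psi$ are non-decreasing, so
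\begin{equation}\label{eq:sun}
n_{a+l}-n\leq4Nl,\qquad f(\hx_{n_{a+l}})-f(\hx_n)\leq4N^2l/t .
\end{equation}
This applies to $l=L_j$, because $L_j\leq L_m\leq R/2$.

List the indices outside $C_n$ in the order in which they first become active after time $n$, breaking ties arbitrarily. Let $i_j$ be the $j$-th one and $n+s_j$ its time of entry. We claim that $i_j$ exists and that $n+s_j\leq n_{a+L_j}$. Otherwise the $L_j+1$ sets $C_{n_a},C_{n_{a+1}},\dots,C_{n_{a+L_j}}$ would be distinct $c$-element subsets of a set of size $c+j'$ with $j'\leq j-1$. There are only $\binom{c+j'}{j'}\leq\binom N{j'}\leq L_j$ such subsets, which proves the claim.

Now (a) holds by construction, and \eqref{eq:sun} bounds $s_j$. By \eqref{eq:gain}, the margin with which $i_j$ enters is at most the increase of $f$ at that step, so \eqref{eq:sun} also gives (b).
\end{proof}

It matters that only \emph{new} points are used. The iterate $\hx_{n+s_j}$ may depend in an arbitrary way on the points which have been active since time $n$, but it can be computed from $C_n$ without looking at $x_{i_j}$.

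\begin{prop}\label{prop:tail}
Assume $(H_\phi)$. Let $\nu\geq\max(1,\EE\cN)$, let $2\leq m\leq N/2$, and set
$$
t_0=16\,\phi N^4\,\nu^{1/m}\,(5N/m)^m .
$$
Then $\PP(T^*\geq t)\leq(t_0/t)^m$ for all $t\geq t_0$. In particular $\EE T^*\leq2t_0$.
\end{prop}

\begin{proof}
We may assume that $t$ is an integer. As $L_m\leq\binom Nm\leq(eN/m)^m$, Proposition \ref{prop:witness} applies. Fix $i_1,\dots,i_m$ and $s_1,\dots,s_m$, write $I=\{i_1,\dots,i_m\}$, and condition on $(x_i)_{i\notin I}$. This determines the family of non-empty sets of the form $C(x)\setminus I$, $x\in E$. The family has at most $\cN$ members, and contains every possible $C_n$ disjoint from $I$. Fix a member $A$.

Run the algorithm on the subsample indexed by $A\cup\{i_1,\dots,i_{j-1}\}$, taking $\mu(A)$ as first iterate, and let $y_j$ be the $s_j$-th iterate. This point does not depend on $x_{i_j},\dots,x_{i_m}$. If $C_n=A$ and (a) holds, then $y_j=\hx_{n+s_j}$. Revealing $x_{i_1},\dots,x_{i_m}$ in this order and using $(H_\phi)$, we see that the inequalities $|1-d(y_j,x_{i_j})|\leq4N^2L_j/t$ all hold with conditional probability at most $\prod_j(4\phi N^2L_j/t)$.

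Sum over $A$, take the expectation, then sum over the $i_j$ and $s_j$:
$$
\PP(T^*\geq t)\leq\nu\prod_{j=1}^m\Big(N\cdot4NL_j\cdot\frac{4\phi N^2L_j}{t}\Big)=\nu\Big(\frac{16\phi N^4}{t}\Big)^m\prod_{j=1}^mL_j^2 .
$$
Finally $u\mapsto u\ln(eN/u)$ is increasing on $(0,N]$, so
\[
2\sum_{j=1}^m\ln L_j\leq2\int_0^mu\ln(eN/u)\,du=m^2\ln(e^{3/2}N/m)\leq m^2\ln(5N/m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
For large $N$, take $\nu=2^N$ and $m=\lceil\sqrt{2N/\log N}\,\rceil$. Then
$$
\log(2t_0/\phi)=\frac Nm+m\log\frac{5N}m+O(\log N),
$$
and each of the first two terms is $(1+o(1))\sqrt{N(\log N)/2}$.

For $i\notin J$ the points $\mu(J)$ and $x_i$ are independent. So almost surely $d(\mu(J),x_i)\neq1$ for all such pairs $(J,i)$. A run stops at a point $\hx=\mu(J)$ with $C(\hx)=J$, and thus no $d(\hx,x_i)$ equals $1$. By continuity, $f$ coincides near $\hx$ with $\sum_{i\in J}[1-d(\cdot,x_i)]$, which is maximal at $\hx$.
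\end{proof}

\subsection{Application 1: arbitrary norms}

When $d$ comes from a norm there are fewer active sets, and Proposition \ref{prop:tail} gives more. The next result covers the geometric median, and median shift with any convention for ties.

\begin{prop}\label{prop:norm}
Let $E=\RR^q$ and $d(x,y)=\norm{x-y}$ for any norm. Then $(H_\phi)$ implies $\EE T^*\leq(3\phi N)^{2\sqrt q+6}$.
\end{prop}

\begin{proof}
Let $v$ be the volume of the unit ball, $r=1/(\phi N)$, and $S(z)=\{i:|d(z,x_i)-1|\leq r\}$. The active sets of the points within distance $r$ of $z$ agree outside $S(z)$. So there are at most $2^{|S(z)|}$ of them, and they are empty unless $d(z,x_i)\leq1+r$ for some $i$. Each non-empty active set is counted for all $z$ in some ball of radius $r$. Hence
$$
\cN r^qv\leq\sum_i\int\one_{d(z,x_i)\leq1+r}\,2^{|S(z)|}\,dz .
$$
By $(H_\phi)$ the right side has expectation at most $2N(1+\phi r)^{N-1}(1+r)^qv$. We can therefore take $\nu=2eN(2\phi N)^q$. Let $m=\lfloor\sqrt q\rfloor+1$. If $m>N/2$, then $T^*\leq4^m$ and we are done. Otherwise, since $(5/m)^m\leq7$, Proposition \ref{prop:tail} gives
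\[
\EE T^*\leq224\,\phi N^{5+\sqrt q}(2eN)^{1/2}(2\phi N)^{\sqrt q}\leq(3\phi N)^{2\sqrt q+6}.\qedhere
\]
\end{proof}

\subsection{Application 2: Epanechnikov mean shift}

So far we have ignored the term $G_n$ in \eqref{eq:gain}. For the usual distances it removes the growth of the exponent with $q$. In this subsection $\norm\cdot$ is the Euclidean norm, $E=\RR^q$, and $d(x,y)=\rho(x-y)$ where $\rho$ is $C^2$, $\rho(0)=0$, $\nabla\rho(0)=0$, and the eigenvalues of $\nabla^2\rho$ lie in $[2,2\kappa]$. Epanechnikov mean shift is the case $\rho=\norm\cdot^2$, $\kappa=1$.

\begin{prop}\label{prop:epa}
Assume $(H_\phi)$, and that each $x_i$ has a density bounded by $\phi^q$. For every $\alpha>0$ there is a constant $c_\alpha$, depending on $\alpha$ only, such that
$$
\EE T^*\leq c_\alpha\big(\kappa\phi N^{1+1/q}\big)^{2+\alpha}.
$$
If $\rho=\norm\cdot^2$ and the data are arbitrary points perturbed by independent Gaussian noises of covariance $\sigma^2\mathrm{Id}$, $\sigma\leq1$, the assumptions hold with $\phi=2/\sigma$.
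\end{prop}

\begin{proof}
As in \cite{AMR}, we show that a few consecutive steps are unlikely to be all short. Fix an integer $K\geq4$, and let $L=2^K$, $Z=\kappa\phi N^{1+1/q}$ and $0<r\leq1/(8Z)$. A \emph{slow stretch} is a set of times $n,\dots,n+L\leq T-1$ at each of which the iterate moves by at most $r/(L+1)$.

\emph{Step 1: without slow stretches, runs are short.} Strong convexity gives $G_n\geq|C_n|\norm{\hx_{n+1}-\hx_n}^2$, and $|C_n|\geq(1+f(\hx_n))/2$. So a step of length $\ell$ multiplies $1+f$ by at least $1+\ell^2/2$. As $1\leq1+f\leq1+N$, a run without slow stretches has $T\leq c\ln(1+N)/r^2$, where $c$ depends on $K$ only.

\emph{Step 2: a slow stretch creates a ball of bad points.} Call $z$ \emph{bad} if there are a matrix $A\in\{-1,0,1\}^{K\times N}$, a set $I$ of $K$ linearly independent columns and an index $i_0\notin I$ such that:
\begin{enumerate}[(a)]
\item $\norm{z-x_{i_0}}\leq2$;
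\item $|d(z,x_i)-1|\leq6\kappa r$ for every non-zero column $i\notin I\cup\{i_0\}$;
\item $\norm{\sum_iA_{li}\nabla\rho(z-x_i)}\leq8\kappa Nr$ for every row $l$.
\end{enumerate}
Consider a slow stretch and a point $z$ with $\norm{z-\hx_n}\leq r$. The iterates $\hx_n,\dots,\hx_{n+L+1}$ are within $2r$ of $z$. An affine subspace of dimension $K$ contains at most $2^K$ points of $\{0,1\}^N$, so the vectors $\one_{C_{n+l}}-\one_{C_n}$, $1\leq l\leq L$, have rank at least $K+1$. Take $K$ independent ones as the rows of $A$, and choose $I$. At least $K+1$ indices enter or leave during the stretch, so one of them, $i_0$, is outside $I$.

If $i$ enters or leaves, there is by continuity a point $w$ within $2r$ of $z$ with $\rho(w-x_i)=1$. Then $\norm{w-x_i}\leq1$ and $|d(z,x_i)-1|\leq4\kappa r+4\kappa r^2$, which gives (a) and (b). Moreover $\sum_{i\in C_{n+l}}\nabla\rho(\cdot-x_i)$ is $2\kappa N$-Lipschitz and vanishes at $\hx_{n+l+1}$. Its norm at $z$ is thus at most $4\kappa Nr$, which gives (c). So $z$ is bad.

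\emph{Step 3: bad points are rare.} Fix $z,A,I,i_0$ and condition on $(x_i)_{i\notin I}$. The map $\nabla\rho$ is injective with Jacobian at least $2^q$, so the vectors $\nabla\rho(z-x_i)$, $i\in I$, are independent with densities at most $(\phi/2)^q$. The columns $I$ have a non-zero integer determinant. Enclosing balls in cubes, we find that (c) has probability at most $(8\kappa\phi Nr)^{qK}$.

There are at most $N^{K+1}3^{K(K+1)}$ choices for $I$, $i_0$ and their columns. Summing the probability of (b) over the other columns gives at most $(1+3^K6\kappa\phi r)^N\leq e^{3^K}$. The integral in $z$ of the probability of (a) is the volume of a ball of radius $2$. By Step 2 and Markov's inequality for the volume of the bad set, the probability that some run has a slow stretch is at most
$$
N^{K+1}3^{K(K+1)}e^{3^K}(8\kappa\phi Nr)^{qK}(2/r)^q\leq\big(c'Z^{K+1}r^{K-1}\big)^q,
$$
where $c'\geq8^K$ depends on $K$ only.

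Let $r_0=(c'Z^{K+1})^{-1/(K-1)}\leq1/(8Z)$. Taking $r=r_0/\sqrt\lambda$ with $\lambda\geq1$ gives $\PP(T^*>\lambda c\ln(1+N)/r_0^2)\leq\lambda^{-3/2}$. Hence $\EE T^*\leq3c\ln(1+N)/r_0^2$, which is the claim when $K$ is large enough.

In the Gaussian case, the density bound is clear. A non-central $\chi^2$ law is a mixture of central ones, so the law of $\norm{x_i-x}/\sigma$ is a mixture of $\chi$ laws. By Stirling's inequality their densities are at most $\sqrt{e/\pi}<1$. Since $|u-1|\leq|u^2-1|$ for $u\geq0$, we obtain $(H_{2/\sigma})$.
\end{proof}

\subsection{Application 3: median shift and Wasserstein median shift}

Let $d(x,y)=\norm{x-y}_1$ on $\RR^q$, and let $\mu(J)$ be the \emph{lower} median, i.e.\ the $\lceil|J|/2\rceil$-th smallest value in each coordinate. Denote by $\delta$ the smallest non-zero difference between two data points in a same coordinate.

\begin{prop}\label{prop:median}
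For all data, $T^*\leq2+4N/\delta$. If the points are independent and each of their coordinates has a density bounded by $\phi$, then $\EE T^*\leq3+3q\phi N^4$.
\end{prop}

\begin{proof}
To the left of the lower median, $u\mapsto\sum_{i\in C_n}|u-x_i^j|$ has slope at most $-1$. Thus $G_n\geq\sum_j\max(\hx_{n+1}^j-\hx_n^j,0)$, and the upward moves of all coordinates add up to at most $N$.

By Lemma \ref{lem:gain}, two consecutive iterates lie in a common unit ball centered at a data point. Starting from $\hx_0$, jump repeatedly to the last of $\hx_0,\dots,\hx_T$ lying in the ball which the current iterate shares with its successor. No ball is used twice, so $\norm{\hx_T-\hx_0}_1\leq2N$. The downward moves therefore add up to at most $3N$, and the whole path has length at most $4N$. For $1\leq n\leq T-2$ the points $\hx_n$ and $\hx_{n+1}$ are distinct and their coordinates are coordinates of data points. Hence $(T-2)\delta\leq4N$.

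For random data, $\PP(\delta\leq\tau)\leq q\phi N^2\tau$, so $\PP(T^*\geq2+t)\leq4q\phi N^3/t$. It remains to integrate over $1\leq t\leq2^N$.
\end{proof}

As shown in \cite{RB}, Wasserstein median shift with bandwidth $h$ is median shift applied to the cumulated histograms divided by $h$. The lower median is monotone in each argument, so it preserves cumulated histograms. If each histogram is computed from $D$ observations, then $\delta\geq1/(hD)$ and
$$
T^*\leq2+4hDN,
$$
with no randomness and for any number of bins. If instead the histograms are independent and their first $q-1$ cumulated values have densities bounded by $\phi$, then $\EE T^*\leq3+3qh\phi N^4$.

\section{Slow examples}\label{sec:slow}

\subsection{Arbitrary data}

We prove that $2^N-1$ steps can occur. The reflected Gray code \cite{Knuth} lists the non-empty subsets of $\{1,\dots,N\}$ as $C_0,\dots,C_R$, $R=2^N-2$, in such a way that consecutive sets differ in one index and $\max C_n$ is non-decreasing. For $1\leq n\leq R$ put $a_n=\max C_{n-1}$, which belongs to $C_n$, and
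\begin{align*}
\ell_n(J)&=3^n\big(3-2|J\triangle C_n|-|J\triangle C_{n-1}|\big),\\
U_n(J)&=a_n\one_{a_n\in J}+\eps\big[\ell_n(J)-\ell_n(\emptyset)\one_{a_n\notin J}\big].
\end{align*}
The function $U_n$ is affine in $\one_J$ and vanishes at $\emptyset$, so $U_n(J)=\sum_{i\in J}U_n(\{i\})$. For small $\eps>0$ we have $U_n(\{i\})>0$ exactly when $i\in C_n$. The same two properties hold for $U_0(J)=\eps|J\cap C_0|$. Take distinct data points in $\RR$, and set $d(n,x_i)=1-U_n(\{i\})/(2N)$ for $0\leq n\leq R$, and $d(x,y)=2+|x|$ for all other pairs. The active set of the point $n$ is $C_n$.

Let $J=C_{n-1}$, so that $U_n(J)=a_n+3^n\eps$, and let $n'\neq n$. If $n'=0$ or $a_{n'}\neq a_n$, then $U_{n'}(J)\leq a_n-1+O(\eps)$. Otherwise $U_{n'}(J)=a_n+\eps\ell_{n'}(J)$, where $\ell_{n'}(J)$ equals $2\cdot3^{n-1}$ if $n'=n-1$ and is non-positive if not. Hence $\mu(C_{n-1})=n$ for small $\eps$, and the run started at $0$ visits every non-empty subset. This proves Theorem \ref{thm:main} (i).

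\subsection{A uniform sample}

We now prove Theorem \ref{thm:main} (iii). The active set will behave as a counter. The difficulty is that points must re-enter the window with tiny margins, by \eqref{eq:gain}, whereas the metric is fixed before the sample is drawn. The position of an inactive point will be found in two stages. Its leading digits are decoded from checksums stored in the active set, and the next digits are found by exhaustive search while the counter runs.

\begin{bibrem}
The counter is the modular Gray code \cite{Knuth}. Storing a message as a sum of random vectors is an idea from coding for memories with defective cells \cite{KT}.
\end{bibrem}

\paragraph{Parameters.}
Fix $\theta\in(0,1/2)$ and let $N$ be large. Let $B$ be the largest power of two not exceeding $\sqrt N/\log N$, and
$$
s=\Big\lfloor\Big(\frac{4(1-2\theta)N}{\log B}\Big)^{1/4}\Big\rfloor,\qquad Q=B^s,\qquad R=Q^{s-1},\qquad \eta=Q^{-s},\qquad\Lambda=N^4 .
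$$
For $0\leq b<s$, let $P_b=Q^{\max(s-2b,1)}$ and $\eps_b=2\Lambda/(P_bQ^b)$, so that $\eps_b\geq\eta$. Note that $Q$ grows faster than any power of $N$, and that
\begin{equation}\label{eq:R}
\log R=s(s-1)\log B=(1+o(1))\sqrt{2(1-2\theta)N\log N}.
\end{equation}

\paragraph{The counter.}
Cut $[0,\theta)$ into $s^2B$ equal half-open intervals, called \emph{cells} and indexed by $(g,a)$ with $0\leq g<s^2$ and $a\in\mathbb Z/B\mathbb Z$. The cells with a given $g$ form a \emph{ring}, and the rings $bs\leq g<(b+1)s$ form \emph{block} $b$. We write $\eps(c)=\eps_b$ for a cell $c$ of block $b$.

For $0\leq n<Q^s$, let $a_g(n)$ be the number, modulo $B$, of integers in $[1,n]$ divisible by $B^g$ but not by $B^{g+1}$. Let $H(n)$ be the set of cells $(g,a_g(n))$. It determines $n$, because the digit of $B^g$ in $n$ is $\sum_{g'\geq g}a_{g'}(n)$ modulo $B$. From $H(n-1)$ to $H(n)$, a single cell $c_n^-$ is replaced by its successor $c_n^+$ in the same ring. If these cells are in block $b$, then $Q^b$ divides $n$.

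\paragraph{The checksums.}
The \emph{label} of a point $z$ in block $b$ is $\lfloor P_bz\rfloor$. Given one point in each cell, block $b$ has $s+1$ checksums modulo $P_b$: the sum of the labels in each ring, and the sum of the labels over all its cells $(g,a)$ with $a$ even.

Suppose that one label is erased in each ring of a block, and possibly a second, adjacent one in a single ring. The checksums recover them all. One first treats the rings with a single erasure, then uses the even sum to get one of the two adjacent labels, and finally the sum of their ring to get the other. We call this procedure \emph{decoding}. The checksums of all blocks form a string of
$$
M=(s+1)\sum_b\log P_b\leq(s+1)\,s\log B\,\Big(\frac{(s+1)^2}4+s\Big)=(1-2\theta+o(1))N
$$
bits. For $y\in[\theta,1)$ let $w(y)\in\mathbb F_2^M$ consist of the first $M$ binary digits of $(y-\theta)/(1-\theta)$, and let $w=0$ elsewhere. The \emph{message} of a finite set $Y$ is $\sum_{z\in Y}w(z)$.

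\paragraph{The good event.}
Let $\Gamma$ be a regular grid of $[0,1]$ with mesh $\gamma\leq\eta/(2N\Lambda)$, and let $\bar x_i$ be the grid point nearest to $x_i$. If $\gamma$ is small enough, the following hold with probability $1-o(1)$:
\begin{itemize}
\item the data points are at least $N^{-3}$ away from each other and from the endpoints of the cells;
\item every cell contains a data point;
\item each $\bar x_i$ is uniquely defined, $w(\bar x_i)=w(x_i)$, and these vectors span $\mathbb F_2^M$.
\end{itemize}
The first two follow from union bounds, as there are $O(N/\log^{3/2}N)$ cells. For the third, $N'=(1-\theta+o(1))N$ points fall in $[\theta,1)$ with probability $1-o(1)$, and $N'$ uniform vectors fail to span with probability at most $2^{M-N'}$.

\paragraph{The metric.}
The following definitions do not depend on the sample.

\begin{dfn}[Configurations]
A configuration is a set $Y\subset\Gamma$ of at most $N$ points, with at most one point per cell, whose set of empty cells is $H(n)\cup S$. Here $0\leq n\leq R$, and $S$ consists of cells of the form $(g,a_g(n)-1)$, at most one per block. We call $n$ the date of $Y$ and $S$ its set of stale cells. Both are determined by $Y$, since $B\geq4$.
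\end{dfn}

The \emph{value} of a configuration is
$$
V(Y)=\frac18+\eta n+2\sum_{l=1}^n\eps(c_l^-)-2\sum_{c\in S}\eps(c).
$$
As $P_bQ^{2b}\geq Q^s$, we have $\sum_{l\leq R}\eps(c_l^-)\leq\sum_bRQ^{-b}\eps_b\leq2s\Lambda/Q$. Also $\sum_b\eps_b\leq2s\Lambda/Q$ and $\eta R=1/Q$. So, uniformly in $Y$,
\begin{equation}\label{eq:V}
V(Y)=\frac18+o(1/N),\qquad\sum_b\eps_b=o(1/N).
\end{equation}

The \emph{tent} of apex $z$ and height $h$ is the function $y\mapsto h-\Lambda|y-z|$. Let $Y^\circ$ be $Y$ without its point in the cell $c_{n+1}^+$. We attach to $Y$:
\begin{itemize}
\item a tent of height $V(Y)/|Y^\circ|$ at each point of $Y^\circ$;
\item a tent of height $0$ at the point of $Y\setminus Y^\circ$;
\item for each stale cell $c$, in block $b$ say, a tent of height $\eps_b$ called a \emph{probe}. Its apex is
$$
\frac{\lambda+(n\bmod Q^b)\,Q^{-b}}{P_b},
$$
where $\lambda\in\{0,\dots,P_b-1\}$ is the label of $c$ decoded from the points of $Y$, using the message of $Y$ as checksums. The probe is omitted if this apex is not in $c$.
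\end{itemize}
Let $u_Y$ be the maximum of these tents and of the constant $-1/2$. By \eqref{eq:V}, the heights add up to less than $1/4$.

Choose distinct integers $p_Y\geq2$, one for each configuration, and let $E$ consist of these points and of $[0,1]$. Define the symmetric function $d$, zero on the diagonal, by
$$
d(p_Y,y)=1-u_Y(y),\qquad d(y,y')=\min(\Lambda|y-y'|,3/2),\qquad d(p_Y,p_{Y'})=3/2,
$$
for $y,y'\in[0,1]$ and $Y\neq Y'$. All distances are at most $3/2$, the non-zero distances from $p_Y$ are at least $3/4$, and $u_Y$ is $\Lambda$-Lipschitz. These three facts give the triangle inequality, so $d$ is a continuous metric.

For each $x\in E$, the function $1-d(x,\cdot)$ on $[0,1]$ is the maximum of $-1/2$ and of at most $2N$ tents. For $\eps<1/2$ it lies in $[-\eps,\eps]$ on a set of measure at most $8N\eps/\Lambda$. Therefore $(H_2)$ holds.

\paragraph{The run.}
From now on we assume the good event. Select one data point $x_c$ in each cell $c$, and compute the checksums of the points $\bar x_c$. By the spanning property, there is a set $W$ of data points in $[\theta,1)$ whose message is this string. A configuration $Y$ is \emph{faithful} if it is obtained by rounding the points of $W$ and the points $x_c$ of its non-empty cells. We denote by $J(Y)$ the set of indices of these data points.

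A tent exceeds $-1/2$ only within $1/\Lambda$ of its apex, if its height is at most $1/4$. So each tent of a configuration exceeds $-1/2$ at no more than one data point. That point is in the same cell as the apex, or both are outside all cells.

\begin{lem}\label{lem:center}
If $Y$ is faithful, $p_Y$ is the only minimizer of $\sum_{i\in J(Y)}d(\cdot,x_i)$.
\end{lem}

\begin{proof}
Write $J=J(Y)$ and $U(x)=\sum_{i\in J}[1-d(x,x_i)]$. We have
\begin{equation}\label{eq:U}
U(p_Y)\geq V(Y)-\Lambda\sum_{i\in J}|x_i-\bar x_i|\geq V(Y)-\eta/2>0 .
\end{equation}
A point $y\in[0,1]$ is within $3/(2\Lambda)$ of at most one data point, so $U(y)\leq1-(|J|-1)/2<0$.

Let $Y'$ be a configuration, with date $n'$ and stale cells $S'$, such that $U(p_{Y'})\geq U(p_Y)$. Then $u_{Y'}(x_i)>-1/2$ for all $i\in J$, since otherwise $U(p_{Y'})\leq1/4-1/2$. Assign to each $i\in J$ a tent of $Y'$ attaining $u_{Y'}(x_i)$, and call its apex $z_i$. This assignment is injective. It uses all the tents at points of $Y'^\circ$, since otherwise \eqref{eq:V} gives
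$$
U(p_{Y'})\leq\Big(1-\frac1N\Big)V(Y')+\sum_b\eps_b=\frac18-\frac1{8N}+o(1/N)<U(p_Y).
$$
No apex lies in a cell of $H(n')$. Hence the empty cells of $Y$ are those of $H(n')$, those of a subset $S''$ of $S'$, and possibly $c_{n'+1}^+$. Without this last cell, $Y$ has date $n=n'$ and stale cells $S''$. With it, $Y$ has date $n=n'+1$ and stale cells $S''\cup\{c_n^-\}$. In both cases
$$
V(Y)=V(Y')+\eta(n-n')+2\sum_{c\in S'\setminus S''}\eps(c).
$$
Only the probes of the cells of $S'\setminus S''$ can be used by the assignment, so
$$
U(p_{Y'})\leq V(Y)-\eta(n-n')-\sum_{c\in S'\setminus S''}\eps(c)-\Lambda\sum_{i\in J}|x_i-z_i| .
$$
Comparing with \eqref{eq:U} and recalling that $\eps(c)\geq\eta$, we get $n=n'$ and $S''=S'$. No probe is used, so the $z_i$ belong to $Y'\subset\Gamma$. The same comparison gives $\sum|x_i-z_i|\leq\sum|x_i-\bar x_i|$, which forces $z_i=\bar x_i$. Thus $Y'^\circ\subset Y\subset Y'$. As $Y$ and $Y'$ have the same empty cells, they are equal.
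\end{proof}

\begin{lem}\label{lem:tick}
There are faithful configurations $Y_0,\dots,Y_R$, with $Y_n$ of date $n$, such that $C(p_{Y_n})=J(Y_{n+1})$ for $n<R$.
\end{lem}

\begin{proof}
Let $Y_0$ be the faithful configuration of date $0$ with no stale cell. We maintain the following property: each stale cell of $Y_n$, in block $b$ say, equals $c_l^-$ for some $l$ with $l\leq n<l+Q^b$, and has been stale at all dates $l,\dots,n$. Recall that $Q^b$ divides such an $l$.

Since $Y_n$ is faithful, decoding returns the true label of $\bar x_c$ for each stale cell $c$. The apex of the probe is then within $1/P_b+\gamma<1/\Lambda$ of $x_c$. So the probe is not omitted, and $x_c$ is the only data point at which it can be positive. The tent at each point of $Y_n^\circ$ is positive at the corresponding data point, because $\Lambda\gamma<V(Y_n)/N$. The tent of height $0$ is nowhere positive. Thus $C(p_{Y_n})$ is obtained from $J(Y_n)$ by removing the point of $c_{n+1}^+$ and adding the points $x_c$ at which a probe is positive. Let $Y_{n+1}$ be the corresponding set of rounded points.

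Consider a stale cell $c=c_l^-$ of block $b$. At the dates $l,\dots,l+Q^b-1$, the offset $n\bmod Q^b$ takes all its values. For one of them the apex is within $1/(P_bQ^b)$ of $\bar x_c$, hence at distance less than $\eps_b/\Lambda$ from $x_c$, and the probe is positive at $x_c$. So if $c$ is still empty in $Y_{n+1}$, then $l<n+1<l+Q^b$. In that case $Q^b$ does not divide $n+1$, and the cells $c_{n+1}^\pm$ lie in another block. It follows that $Y_{n+1}$ is a faithful configuration of date $n+1$, whose stale cells are $c_{n+1}^-$ and the stale cells of $Y_n$ that are still empty. The property is preserved.
\end{proof}

By Lemmas \ref{lem:center} and \ref{lem:tick}, the run started at $p_{Y_0}$ has the $R$ distinct active sets $J(Y_1),\dots,J(Y_R)$. Hence $T^*\geq R$ with probability $1-o(1)$, for each fixed $\theta$. Letting $\theta$ tend to $0$ slowly enough in \eqref{eq:R} proves Theorem \ref{thm:main} (iii). To obtain an example defined on all of $\RR$, as in \cite{RB}, it suffices to set $d(x,y)=2+|x|$ outside $E\times E$.

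\section{Conclusion and perspectives}

We have replaced the finiteness theorem of \cite{RB} by sharp bounds, still valid for every distance: $2^N-1$ steps for arbitrary data, and $2^{(1+o(1))\sqrt{2N\log N}}$ for independent data. The slow metric depends on $N$ and the slow starting point depends on the sample. The example says nothing about the distances used in practice, but it shows that any better bound on $T^*$ must use some property of the distance beyond the triangle inequality, as our three applications do.

Two questions remain open. We do not know whether the exponent of Proposition \ref{prop:norm} must grow like $\sqrt q$. We also do not know whether Proposition \ref{prop:median} extends to the convention which averages the two middle values, for which we only have Proposition \ref{prop:norm}.

\begin{thebibliography}{99}

\bibitem{ABPW} O. Angel, S. Bubeck, Y. Peres and F. Wei. Local max-cut in smoothed polynomial time. In \emph{STOC}, 2017. arXiv:1610.04807.

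\bibitem{AMR} D. Arthur, B. Manthey and H. R\"oglin. $k$-means has polynomial smoothed complexity. In \emph{FOCS}, 2009. arXiv:0904.1113.

\bibitem{CM} D. Comaniciu and P. Meer. Mean shift analysis and applications. In \emph{ICCV}, 1999.

\bibitem{ER} M. Etscheid and H. R\"oglin. Smoothed analysis of local search for the maximum-cut problem. \emph{ACM Transactions on Algorithms}, 13(2), 2017.

\bibitem{FT} M. Fashing and C. Tomasi. Mean shift is a bound optimization. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 27(3), 2005.

\bibitem{FH} K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. \emph{IEEE Transactions on Information Theory}, 21(1), 1975.

\bibitem{HFS} K. Huang, X. Fu and N. D. Sidiropoulos. On convergence of Epanechnikov mean shift. In \emph{AAAI}, 2018. arXiv:1711.07441.

\bibitem{Knuth} D. E. Knuth. \emph{The Art of Computer Programming}, volume 4A, Section 7.2.1.1. Addison-Wesley, 2011.

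\bibitem{KT} A. V. Kuznetsov and B. S. Tsybakov. Coding in a memory with defective cells. \emph{Problemy Peredachi Informatsii}, 10(2), 1974.

\bibitem{MR} B. Manthey and H. R\"oglin. Improved smoothed analysis of the $k$-means method. In \emph{SODA}, 2009. arXiv:0809.1715.

\bibitem{RB} S. Razakarivony and A. Barrau. Generalized mean shift with triangular kernel profile. arXiv:2001.02165, 2020.

\bibitem{SAS} L. Shapira, S. Avidan and A. Shamir. Mode-detection via median-shift. In \emph{ICCV}, 2009.

\bibitem{ST} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51(3), 2004.

\bibitem{YT} R. Yamasaki and T. Tanaka. Convergence analysis of mean shift. arXiv:2305.08463, 2023.

\end{thebibliography}

\end{document}
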